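# The Computational Noise Threshold of Subspace Clustering for Arbitrary Singular Value Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise an efficient subspace clustering algorithm can withstand. For $N$ points from $L$ random $d$-dimensional subspaces of $\mathbb R^n$, with an arbitrary profile of singular values inside the subspaces, we give an explicit equation for a critical noise level $\sigma_*$. Below $\sigma_*$, a polynomial-time algorithm clusters better than chance. At and above $\sigma_*$, no polynomial of degree $N^{c}$ does. The result covers $n\gtrsim N$, every $d\le N/L$, and up to $N^{1/2-c}$ subspaces. For isotropic clusters,
$$\sigma_*^4=\frac{nN}{L^2d^2}+\frac{n\sqrt N}{\sqrt2\,Ld}.$$
The main algorithmic ingredient is a new affinity matrix, which we analyze for deterministic data.

## 1. Introduction

Motion trajectories, face images and many other kinds of data lie near a union of low-dimensional subspaces. Subspace clustering is the task of deciding which points share a subspace. The most studied methods express each point through the others and apply spectral clustering to the coefficients. Sparse Subspace Clustering (SSC) does so with an $\ell_1$ penalty (Elhamifar and Vidal, 2013).

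Wang and Xu (2016) proved that the Lasso version of SSC survives noise much larger than the signal. For points of unit length, the noise vectors may have length $\sigma\approx n^{1/4}/\sqrt d$. They stressed that real clusters have decaying singular values, and they closed by asking how much more noise can be handled if some misclassification is allowed.

We answer this question, for efficient algorithms in general, with the sharp constant. Let $\gamma_1\ge\dots\ge\gamma_d$ be the variances along the principal directions of a cluster, and put $\lambda_s=\sqrt{nN}\gamma_s/(L\sigma^2)$. The critical noise level is the solution of
$$\sum_{s,t=1}^d\left(\frac{\lambda_s\lambda_t}{1-\lambda_s\lambda_t}\right)^2=\frac{2N}{L^2},\qquad\lambda_1<1.\tag{1.1}$$
Principal component analysis (PCA) needs $\lambda_1>1$. Spectral clustering on squared inner products reaches the level given by (1.1) with the denominators removed. Neither is optimal in general. To reach (1.1), we first filter the Gram matrix through orthogonal polynomials and only then take entrywise products.

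The converse holds for all low-degree polynomial estimators. This is the standard form of evidence for average-case hardness, but it is not a proof against every polynomial-time algorithm.

Section 2 discusses earlier work, and Section 3 sets up the method and the models. Section 4 states the results. Sections 5 and 6 prove the deterministic and the randomized results, and Section 7 concludes.

## 2. Related works

### 2.1 Robust performance guarantees

Table 1 lists noise levels for well-separated subspaces with isotropic points. The first three results rule out every false connection. Our criterion allows errors, and in return the tolerable noise grows with the sample size.

| Method | Tolerable $\sigma^4$ | Criterion |
|---|---|---|
| Soltanolkotabi et al. (2014) | constant | no false connections |
| Wang and Xu (2016), $d\le\sqrt n$ | $n/d^2$, up to logarithms | no false connections |
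| Heckel and Bölcskei (2015) | $n/d$, up to logarithms | no false connections |
| PCA (transition of Baik et al., 2005) | $nN/(L^2d^2)$ | weak recovery |
| Quadratic kernel (Kammoun and Couillet, 2023) | $n\sqrt N/(\sqrt2Ld)$ | weak recovery |
| This paper | sum of the previous two, with a converse | weak recovery |

*Table 1. The PCA and quadratic-kernel entries are the thresholds of those methods in our model.*

Kammoun and Couillet (2023) is the closest algorithmic work. For a fixed number of Gaussian classes with close covariances and $n\asymp N$, they show that the matrix of squared inner products behaves like a spiked Wigner matrix. Their kernel is essentially the case $K=1$ of ours. Speicher and Wendel (2024) determine the bulk spectrum of entrywise functions of orthogonally invariant matrices. We also need the operator norm and the effect of a signal.

### 2.2 Computational limits

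Our converse starts from the cumulant bound of Schramm and Wein (2022). Sohn and Wein (2025) obtained sharp low-degree thresholds for several planted models. For mixtures separated by their *means*, see Even et al. (2024, 2025) and Carpentier and Verzelen (2026). The idea of conditioning on latent labels inside a cumulant is from Even et al. (2025). Our clusters all have mean zero, and the relevant structures are chains of cycles instead of paths. Low-degree predictions can fail; Jia and Vijayaraghavan (2026) give an example in robust subspace recovery.

## 3. Problem setup

**Notations.** We observe $X=Y+Z\in\mathbb R^{n\times N}$, where $Z$ has independent $N(0,\sigma^2/n)$ entries. Column $y_i$ has label $\ell_i\in[L]$. Limits are taken as $N\to\infty$ with
$$c_0N\le n\le N^{1/c_0},\qquad 2\le L\le N^{1/2-c_0}\tag{3.1}$$
for a fixed $c_0>0$. Put $\phi=\sqrt{N/n}$, $m=N/L$, $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator, Frobenius, nuclear and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The symbol $\circ$ is the entrywise product, and $D_h$ is the diagonal matrix with diagonal $h$. The normalized noisy and clean Gram matrices are
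$$W=\sqrt{n/N}\,(\sigma^{-2}X^TX-I),\qquad A=\sqrt{n/N}\,\sigma^{-2}Y^TY.$$

**Method.** Fix an integer $K$ and symmetric weights $(w_{ab})_{a,b=1}^K$ with $\sum w_{ab}^2=1$. Compute
$$P_0=I,\qquad P_1=W,\qquad P_{k+1}=(W-\phi I)P_k-P_{k-1}.$$
These are the orthogonal polynomials of the Marchenko–Pastur law (see Kusalik et al., 2007). Form the affinity matrix
$$H=\sqrt{N/2}\;\Pi\Big(\sum_{a,b=1}^Kw_{ab}\,P_a\circ P_b\Big)\Pi.\tag{3.2}$$
Output the projector $\hat Q$ onto the top $L-1$ eigenvectors of $H$ in $\mathbf 1^\perp$, breaking ties symmetrically. Its target is the projector $Q$ onto the vectors in $\mathbf 1^\perp$ that are constant on clusters.

**Definition 1 (Overlap and weak recovery).** The *overlap* is $\mathrm{ov}=\operatorname{Tr}(Q\hat Q)/(L-1)$. For a statistic $f(X)$, let $\operatorname{Corr}(f)$ be its correlation coefficient with $\iota=1\{\ell_1=\ell_2\}$. It achieves *weak recovery* if $\liminf\operatorname{Corr}(f)>0$.

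**Models of analysis.**

- *Deterministic data with random noise.* The matrix $Y$ and the labels are fixed.
- *Fully random model.* Fix $d\le\min(n,N/L)$ and a profile $\gamma_1\ge\dots\ge\gamma_d>0$ with sum $1$; both may depend on $N$. The labels are independent and uniform, and $y_i=U_{\ell_i}D_\gamma^{1/2}g_i$. Here $g_i\sim N(0,I_d)$ and $U_\ell\in\mathbb R^{n\times d}$ has $N(0,1/n)$ entries, all independent.

The second model is a Gaussian counterpart of the fully random model of Wang and Xu. The subspaces are uniformly distributed and $\mathbb E\|y_i\|^2=1$. Algorithms are given $\sigma$, $L$ and the profile.

## 4. Main results

### 4.1 Deterministic model

Let $S$ be the matrix (3.2) with each $P_k$ replaced by $A^k$. Let $E$ be the matrix (3.2) computed from $Z$ alone.

**Theorem 2 (Deterministic data and random noise).** Suppose that, for a constant $C_0$,
$$\|A\|\le C_0,\qquad\max_i(A^2)_{ii}\le N^{-1/2}\log^{C_0}N,\qquad\max_{i,j}|A_{ii}-A_{jj}|\le N^{-1/3}.\tag{4.1}$$
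Then the following hold in probability.

1. $\|H-S-E-\tau\Pi\|\to0$ for some random scalar $\tau$.
2. $\|E\|\le2+o(1)$.
3. Let $f$ be bounded and Lipschitz. Let $V$ be deterministic with at most $N^{1/2-c_0}$ orthonormal columns in $\mathbf 1^\perp$. Then $\|V^Tf(E)V-(\int f\,d\mu_{\rm sc})I\|\to0$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$.

**Corollary 3.** Assume (4.1). Suppose that $\|S-\theta Q-\tau'\Pi\|\le\delta+o(1)$ for constants $\theta>1$, $\delta\ge0$ and some scalar $\tau'$. Then, in probability,
$$\mathrm{ov}\ge1-\big(\theta^{-1}+\sqrt{2\delta/\theta}\big)^2-o(1).$$
If $\delta=0$, then $\mathrm{ov}\to1-\theta^{-2}$.

**The assumptions.** The first two conditions in (4.1) say that the noise is large, and adding noise enforces them. The third is automatic for points of unit length. The quantities $\theta$ and $\delta$ are computed from the clean data and $\sigma$, with no distributional assumption.

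### 4.2 Randomized model

**Definition 4 (Critical noise level).** Let $\lambda_s=\sqrt{nN}\gamma_s/(L\sigma^2)$ and $p_k=\sum_s\lambda_s^k$. Put
$$\theta_K^2=\frac{L^2}{2N}\sum_{a,b=1}^Kp_{a+b}^2,\qquad\Theta=\lim_{K\to\infty}\theta_K^2=\frac{L^2}{2N}\sum_{k\ge2}(k-1)p_k^2.$$
The critical level $\sigma_*$ is the unique $\sigma$ with $\Theta=1$. Summing the series gives (1.1).

**Theorem 5 (Sharp threshold).** Consider the fully random model with any profile.

(a) Under (3.1), for every fixed $\epsilon\in(0,1)$, a randomized polynomial-time algorithm achieves weak recovery whenever $\sigma^2\le\sigma_*^2/(1+\epsilon)$.

(b) Let $\sigma\ge\sigma_*$, and let $D\ge4$ satisfy $D^4\le n$ and $(2D)^{22}\le N/L^2$. Every polynomial $f$ of degree at most $D$ in the entries of $X$ satisfies
$$\operatorname{Corr}(f)^2\le 18LD^3/N.$$

Part (b) does not need (3.1). Under (3.1), it rules out weak recovery up to degree $N^{c_0/11}/2$.

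**Theorem 6 (Accuracy).** In the fully random model, suppose that $\lambda_1=O(1)$ and that $\theta_K\to\theta\in(1,\infty)$ for a fixed $K$. Take $w_{ab}\propto p_{a+b}$. Then $\mathrm{ov}\to1-\theta^{-2}$ in probability, and $\liminf\operatorname{Corr}(\hat Q_{12})\ge1-\theta^{-2}$.

**Comparison to PCA and the quadratic kernel.** The equations $\lambda_1=1$ and $\theta_1=1$ give, respectively,
$$\sigma_{\rm PCA}^4=\frac{nN\gamma_1^2}{L^2},\qquad\sigma_{\rm quad}^4=\frac{n\sqrt N\sum_s\gamma_s^2}{\sqrt2L}.$$
When $\lambda_1<1$ we have $\theta_1^2<\Theta\le\theta_1^2/(1-\lambda_1^2)^2$. Hence
$$\max\{\sigma_{\rm PCA}^4,\sigma_{\rm quad}^4\}<\sigma_*^4\le\sigma_{\rm PCA}^4+\sigma_{\rm quad}^4,$$
with equality on the right for the flat profile. In particular, PCA reaches the threshold asymptotically if and only if $\sum_s(\gamma_s/\gamma_1)^2=o(\sqrt N/L)$.

**Decaying singular values.** For a given $d$, the flat profile minimizes every $p_k$. Decay therefore raises the tolerable noise. Every direction contributes to (1.1), including those too weak for PCA to see.

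### 4.3 Interpretations

For the flat profile, $H$ is the centered entrywise square of $\sum_{k=1}^K\lambda_1^kP_k$, up to scale. By (5.2) below, the off-diagonal part of this sum is a truncated expansion of a resolvent $(z-X^TX)^{-1}$. The off-diagonal part of column $i$ of that resolvent is proportional to the stationary point of $\|x_i-X_{-i}c\|^2-z\|c\|^2$. So the method is a form of least-squares self-expression (Lu et al., 2012) with a *negative* ridge penalty.

Heuristically, a product of inner products around a cycle of $k$ points tests whether all $k$ labels agree. Label information travels along chains of such cycles. One link multiplies the squared signal-to-noise ratio by $\Theta$, where the factor $k-1$ counts the possible exits from a $k$-cycle. Section 6.3 shows that these chains govern all low-degree polynomials.

## 5. Proof of the Deterministic Result

We run the noise as a Brownian motion, in the spirit of the characteristic method (von Soosten and Warzel, 2019). The proof has three steps.

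1. The matrices $P_k$ are nearly martingales (Section 5.1).
2. The signal barely changes the martingale part of $H$ (Section 5.2).
3. The quadratic variation of $E$ is nearly that of a GOE matrix (Section 5.3). Here we interpolate trace moments, as in Bandeira et al. (2023).

Rescale the data so that $Z$ has $N(0,1)$ entries. For $t\in[0,1]$, let $Z=Z_t$ have Brownian entries, and set $X=Y+Z$ and
$$W=\frac{X^TX-tnI}{\sqrt{nN}},\qquad P_0=I,\quad P_1=W,\quad P_{k+1}=(W-t\phi I)P_k-t^2P_{k-1}.$$
At $t=0$ we have $P_k=A^k$. At $t=1$ we recover Section 3. Write $\partial_e$ for the derivative in entry $e$ of $Z$, and $\mathcal L=\partial_t+\frac12\sum_e\partial_e^2$.

We write $\xi\prec a$ if $\|\xi\|_{L^p}\le p^Ca$ for all $p\ge\log N$, with $C$ independent of $N$, $t$ and matrix indices. This relation is stable under sums, products, time integrals and maxima over $N^{O(1)}$ indices. We use three standard facts.

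**(T1)** Gaussian norm bounds give $\|W\|\prec1$ and $\|X\|\prec\sqrt n$. So for a polynomial $g$ of bounded degree and coefficients, the derivative of $Z\mapsto g(W)$ has norm $\prec N^{-1/2}$ between Frobenius norms.

**(T2)** If a function $F$ of standard Gaussians has $\|\nabla F\|\prec a$, then $F-\mathbb EF\prec a$ (Pisier, 1986).

**(T3)** If $M_0=0$ and $dM=\sum_eB_e\,dZ_e$, with $B_e$ symmetric and $\|\sum_eB_e^2\|\prec a^2$, then $\|M_t\|\prec a$. Indeed, for even $q\ge\log N$, Itô's formula and $\operatorname{Tr}[BM^kBM^{q-2-k}]\le\operatorname{Tr}[B^2M^{q-2}]$ give $\frac d{dt}\mathbb E\operatorname{Tr}M^q\le q^2\,\mathbb E[\|\sum B_e^2\|\operatorname{Tr}M^{q-2}]$. Hölder's inequality finishes the argument.

### 5.1 Calculus for the polynomials

**Lemma 7.** Fix $a,b\ge1$.

(a) $P_aP_b-\delta_{ab}t^{2a}I$ is a combination of $P_1,\dots,P_{a+b}$ with bounded deterministic coefficients.

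(b) $\mathcal LP_a=\sum_{j=0}^{a-1}\epsilon_{aj}P_j$, where $|\epsilon_{aj}|\le C(N^{-1}+\max_{1\le i<a}|\operatorname{tr}P_i|)$.

(c) There are finitely many bounded deterministic $c^{ab}_{uv}$, with $c^{ab}_{00}=2at^{2a-1}\delta_{ab}$, such that
$$\sum_e\partial_eP_{a,ij}\,\partial_eP_{b,kl}=\frac1N\sum_{u,v\ge0}c^{ab}_{uv}\,(P_{u,ik}P_{v,jl}+P_{u,il}P_{v,jk}).$$

*Proof.* Part (a) is the orthogonality relation implied by the three-term recurrence.

Let $\Sigma=X^TX/n=tI+\phi W$. Differentiation gives $\mathcal LW=0$ and
$$\sum_e\partial_eW_{ij}\partial_eW_{kl}=\frac1N(\Sigma_{ik}\delta_{jl}+\delta_{ik}\Sigma_{jl}+\Sigma_{il}\delta_{jk}+\delta_{il}\Sigma_{jk}).\tag{5.1}$$
Put $\alpha=\alpha_\mu=1+t\phi\mu$. As formal power series in $\mu$,
$$R=R_\mu:=\sum_{k\ge0}\mu^kP_k=\alpha(\alpha+t^2\mu^2-\mu W)^{-1},\qquad\mu\Sigma R=\alpha[(t\mu+\phi)R-\phi].\tag{5.2}$$
Using (5.1) and then (5.2),
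$$\begin{aligned}\mathcal LR&=\frac{\phi\mu}\alpha R-\frac{\phi\mu+2t\mu^2}\alpha R^2+\frac{\mu^2}{\alpha^2}R^2\Big[(\operatorname{tr}R)\Sigma+\operatorname{tr}(\Sigma R)+\frac2N\Sigma R\Big]\\&=\frac\mu\alpha(\operatorname{tr}R-1)\,[2(t\mu+\phi)R-\phi]R+\frac{2\mu^2}{N\alpha^2}\Sigma R^3.\end{aligned}$$
The coefficient of $\mu^a$ gives (b).

Write $g[x,y]=(g(x)-g(y))/(x-y)$. By (5.1) and the product rule, (c) holds with coefficients defined by
$$(2t+\phi x+\phi y)P_a[x,y]P_b[x,y]=\sum c^{ab}_{uv}P_u(x)P_v(y).$$
We have $R_\mu[x,y]=\mu R_\mu(x)R_\mu(y)/\alpha_\mu$. By (a) and (5.2), the coefficients of $P_0$ in $R_\mu R_\nu$ and $\Sigma R_\mu R_\nu$ are $(1-t^2\mu\nu)^{-1}$ and $t\alpha_\mu\alpha_\nu(1-t^2\mu\nu)^{-1}$. Hence $\sum c^{ab}_{00}\mu^a\nu^b=2t\mu\nu(1-t^2\mu\nu)^{-2}$. ∎

Put $H_{ab}=\sqrt N\,\Pi(P_a\circ P_b)\Pi$.

**Lemma 8.** Fix $a,b\ge1$ and assume (4.1). Then $P_{a,ii}\prec N^{-1/4}$ and $P_{a,ii}-P_{a,jj}\prec N^{-1/3}$. Moreover $\|H_{ab}\|\prec1$, and $\|\mathcal LH_{ab}-\zeta\Pi\|\prec N^{-1/12}$ for a scalar $\zeta\prec1$. If $Y=0$, then $\|P_a\|_{\max}\prec N^{-1/2}$ and $\|\mathcal LH_{ab}\|\prec N^{-1/2}$.

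*Proof.* By Itô's formula, $P_a$ is $A^a+\int\mathcal LP_a$ plus a martingale whose entries are $\prec N^{-1/2}$, by (T1). Condition (4.1) gives $A_{ii}\le(A^2)_{ii}^{1/2}\prec N^{-1/4}$, and $(A^a)_{ii}\prec N^{-1/2}$ for $a\ge2$. All the entrywise claims follow from Lemma 7(b) by induction on $a$. The $P_0$ term cancels in $P_{a,ii}-P_{a,jj}$.

For $H_{ab}$ we induct on $a+b$. Let $\mathbf d_u$ be the diagonal of $P_u$. Lemma 7 gives
$$\mathcal L(P_a\circ P_b)=\sum_{j<a}\epsilon_{aj}P_j\circ P_b+\sum_{j<b}\epsilon_{bj}P_a\circ P_j+\frac1N\sum c^{ab}_{uv}(\mathbf d_u\mathbf d_v^T+P_u\circ P_v).$$
Multiply by $\sqrt N$ and compress by $\Pi$. The terms with $j\ge1$ are $\prec N^{-1/4}$ by induction. Those with $j=0$ are multiples of $\Pi$, of size $\prec1$, up to an error $\prec N^{1/2-1/4-1/3}$. The last sum is $\prec N^{-1/6}$, since $\|\Pi\mathbf d_u\|\prec N^{1/6}$. When $Y=0$, each of these terms is $\prec N^{-1/2}$.

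At time zero, bounding by row sums gives $\|H_{ab}\|\le\sqrt N\max_i\|A^ae_i\|\|A^be_i\|\prec1$. For the martingale part, (T1) provides one $\xi\prec1$ such that, for every symmetric $F$ and unit vector $h$,
$$N\sum_e\|(F\circ\partial_eP_b)h\|^2=N\sum_{i,e}(e_i^T\,\partial_eP_b\,D_hFe_i)^2\le\xi\|D_hF\|_F^2\le\xi\max_j\|Fe_j\|^2.\tag{5.3}$$
Now (T3) gives $\|H_{ab}\|\prec1$. ∎

### 5.2 Separating the signal from the noise

Bars denote quantities built from the same $Z$ with $Y=0$. Write $\|M\|_{\rm col}=\max_j\|Me_j\|$.

**Lemma 9.** For fixed $k\ge0$, we have $\|W^k-\bar W^k\|_{\rm col}\prec N^{-1/8}$ and $\|XW^k-Z\bar W^k\|_{\rm col}\prec\sqrt n\,N^{-1/8}$.

*Proof.* Let $h=\bar W^ke_j$. By right rotation invariance of $Z$, this is a multiple of $e_j$ plus a spherically symmetric vector in $e_j^\perp$. Hence $h^TAh\prec N^{-1/4}$, which means $\|Yh\|\prec(nN)^{1/4}N^{-1/8}$.

By left invariance, $Zh$ is spherically symmetric with length $\prec\sqrt n$. So $\|Y^TZh\|\prec\|Y\|_F\prec(nN)^{1/4}N^{3/8}$. Also, $Z^T$ has norm $\prec\sqrt N$ on the range of $Y$. Together these bounds give $\|(W-\bar W)h\|\prec N^{-1/8}$. To finish, use
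$$W^k-\bar W^k=\sum_{r+s=k-1}W^r(W-\bar W)\bar W^s,\qquad XW^k-Z\bar W^k=X(W^k-\bar W^k)+Y\bar W^k.\qquad∎$$

*Proof of Theorem 2(1).* The martingale coefficients of $H_{ab}-\bar H_{ab}$ are compressions of sums of two kinds of terms:
$$\sqrt N(P_a-\bar P_a)\circ\partial_eP_b\qquad\text{and}\qquad\sqrt N\,\bar P_a\circ\partial_e(P_b-\bar P_b).$$
For the first kind, (5.3) and Lemma 9 give $\|\sum B_e^2\|\prec N^{-1/4}$.

For the second kind, take a unit vector $h$ and put $h_i=D_h\bar P_ae_i$. With $h_i$ held fixed, the gradient of $e_i^TW^kh_i$ is
$$\frac1{\sqrt{nN}}\sum_{r+s=k-1}\big[XW^re_i(W^sh_i)^T+XW^sh_i(W^re_i)^T\big].$$
Subtract the barred version one factor at a time. Every matrix $M$ satisfies $\sum_i\|Mh_i\|^2\le\|\bar P_a\|^2\|M\|_{\rm col}^2$. So the identity in (5.3) and Lemma 9 again give $\|\sum B_e^2\|\prec N^{-1/4}$.

By (T3), the martingale part of $H-E$ is $\prec N^{-1/8}$. The initial value of $H-E$ is $S$, and Lemma 8 controls its drift. ∎

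### 5.3 The spectrum of the noise

Here $Y=0$ and $E_t=2^{-1/2}\sum w_{ab}H_{ab}$. Let $G$ be an independent GOE matrix with off-diagonal variance $1/N$. Put
$$\varsigma(t)=\sum w_{ab}^2t^{2a+2b},\qquad J=E_t+\sqrt{1-\varsigma(t)}\,\Pi G\Pi,\qquad M_k=\Pi J^k\Pi.$$

**Lemma 10.** There is $\xi\prec1$ such that $\|M_k-(\operatorname{tr}M_k)I\|_{\max}\le\xi N^{-1/2}\max(1,\|J\|)^k$ for all $0\le k\le\log^3N$.

*Proof.* The case $k=0$ is clear. Since $\|P_a\|_{\max}\prec N^{-1/2}$, the derivative of $J$ in the underlying standard Gaussians has norm $\prec N^{-1/2}$. Each entry of $(J/\max(1,\|J\|))^k$ is a $2k$-Lipschitz function of $J$. By (T2), it is within $\prec N^{-1/2}$ of its mean. The law of $J$ is permutation invariant. So the diagonal means coincide, and the off-diagonal means are at most $(N-1)^{-1/2}$ in absolute value. ∎

Define the symmetric form $\mathcal Q(M,M')=\sum_e\operatorname{Tr}[M\,\partial_eE_t\,M'\,\partial_eE_t]$.

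**Lemma 11.** Let $M=\Pi M\Pi$ be symmetric, with $\|M\|\le1$ and $\|M-(\operatorname{tr}M)I\|_{\max}\le\xi N^{-1/2}$. Assume the same of $M'$, and put $\nu=\|M\|_*$ and $\nu'=\|M'\|_*$. Then
$$|\mathcal Q(M,M')-\dot\varsigma\operatorname{tr}M\operatorname{Tr}M'|\lesssim N^{-3/4}\sqrt{\nu\nu'}+N^{-3/2}\nu\nu'+N^{-1/2}\min\{\nu',\|M\|_F\|M'\|_F\}.$$
In this lemma and its proof, $\lesssim$ hides a factor $\prec1$ that does not depend on $M$ or $M'$.

*Proof.* Write $F=P_a$ and $F'=P_{a'}$. Lemma 7(c) gives $\mathcal Q=2\sum w_{ab}w_{a'b'}c^{bb'}_{uv}(T+T')$, where
$$T=\operatorname{Tr}[(M\circ P_u)F(M'\circ P_v)F'],\qquad T'=\sum_{ijkl}M_{ik}M'_{jl}F_{ij}F'_{kl}P_{u,il}P_{v,jk}.$$
Call a matrix *flat* if it is a bounded combination of $P_1,P_2,\dots$. By Lemma 8, flat $F_1,F_2$ satisfy
$$\|F_1\|_{\max}\lesssim N^{-1/2},\qquad\|\Pi(F_1\circ F_2)\Pi\|\lesssim N^{-1/2},\qquad\|M\circ F_1\|_F^2\lesssim\nu/N.$$
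Also, $F'F-\delta_{aa'}t^{2a}I$ is flat.

*The terms $T$.* When $u=0$, split $M\circ I=(\operatorname{tr}M)I+\Delta$. The diagonal matrix $\Delta$ is traceless, with $\|\Delta\|_*\le2\nu$ and therefore $\|\Delta\|_F^2\lesssim N^{-1/2}\nu$. Note that $|\operatorname{tr}M|\le\nu/N$. Split $M'\circ I$ likewise when $v=0$. Up to symmetry there are five cases.

- Two scalar pieces give $\delta_{aa'}t^{2a}\operatorname{tr}M\operatorname{Tr}M'$, with error $\lesssim N^{-3/2}\nu\nu'$.
- A scalar piece and $\Delta'$ give $\operatorname{tr}M\operatorname{Tr}[\Delta'F'F]$. This is $\lesssim N^{-3/2}\nu\nu'$, since $\Delta'$ is traceless.
- A scalar piece and $M'\circ P_v$ with $v\ge1$ give $\operatorname{tr}M\,\langle M',\Pi(P_v\circ F'F)\Pi\rangle$. This is $\lesssim N^{-3/2}\nu\nu'$.
- The pieces $\Delta$ and $\Delta'$ give a bilinear form of $F\circ F'$ in two vectors of $\mathbf 1^\perp$. This is $\lesssim N^{-1}\sqrt{\nu\nu'}$.
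- With no scalar piece and $\max(u,v)\ge1$, the product of Frobenius norms gives $N^{-3/4}\sqrt{\nu\nu'}$.

The main terms add up to $\dot\varsigma\operatorname{tr}M\operatorname{Tr}M'$, because $\sum4b\,w_{ab}^2t^{2a+2b-1}=\dot\varsigma$.

*The terms $T'$.* If $u=0$, then $|T'|=|\operatorname{Tr}[(M\circ F')(M'\circ F)P_v]|\lesssim N^{-1}\sqrt{\nu\nu'}$. The case $v=0$ is the same. For $u,v\ge1$ we give two bounds.

First,
$$T'=\sum_{i,k}M_{ik}\,(P_vD_{Fe_i}M'D_{P_ue_i}F')_{kk}.$$
For each $i$, the matrix in parentheses has Frobenius norm $\lesssim\|M'\|_F/N$. Thus $|T'|\lesssim N^{-1/2}\|M\|_F\|M'\|_F$.

Second, write $M=(\operatorname{tr}M)I+\tilde M$. The scalar part contributes $\operatorname{tr}M\operatorname{Tr}[(F\circ P_v)M'(F'\circ P_u)]$. The vector $(F\circ P_v)\mathbf 1$ is the diagonal of $FP_v$, which is constant up to entries $\lesssim N^{-1/2}$. Hence $\|(F\circ P_v)\Pi\|\lesssim N^{-1/2}$, and this contribution is $\lesssim\nu\nu'/N^2$. For $\tilde M$, diagonalize $M'$. A unit eigenvector $h$ contributes its eigenvalue times
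$$\sum_{i,k}\tilde M_{ik}(FD_hP_v)_{ik}(P_uD_hF')_{ik}.$$
Both matrices in parentheses have Frobenius norm $\lesssim1$, so the total is $\lesssim N^{-1/2}\nu'$. ∎

*Proof of Theorem 2(2) and (3).* Itô's formula and Gaussian integration by parts in $G$ give
$$\frac d{dt}\mathbb E\operatorname{Tr}J^q=q\,\mathbb E\operatorname{Tr}[J^{q-1}\mathcal LE_t]+\frac q2\sum_{k+k'=q-2}\mathbb E\big[\mathcal Q(M_k,M_{k'})-\dot\varsigma\operatorname{tr}M_k\operatorname{Tr}M_{k'}-\dot\varsigma\operatorname{tr}(M_kM_{k'})\big].$$
Take $q=2\lceil\log^2N\rceil$ and $\mathfrak m=\max\{1,(\operatorname{Tr}J^q)^{1/q}\}$. For $k\le k'$, apply Lemma 11 to $M=M_k/\mathfrak m^k$ and $M'=M_{k'}/\mathfrak m^{k'}$. With $x=k/q$, Hölder's inequality gives
$$\nu\le N^{1-x},\qquad\nu'\le CN^x,\qquad\|M\|_F\le N^{1/2-x},\qquad\|M'\|_F\le C.$$
The error in Lemma 11 is therefore $\prec N^{-1/4}$. The drift term and the last term are smaller.

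So $\Phi(t)=1+\mathbb E\operatorname{Tr}J^q$ satisfies
$$|\Phi'|\le\mathbb E[\xi'\mathfrak m^{q-1}]\le\|\xi'\|_{L^q}\Phi^{1-1/q}$$
for some $\xi'\prec N^{-1/4}$. Thus $\Phi(1)^{1/q}=\Phi(0)^{1/q}+o(1)\le2+o(1)$. Markov's inequality gives (2).

For fixed $q$, normalize by $\max(1,\|J\|)\prec1$ instead, and use $\nu,\nu'\le N$. The derivative is then $N^{1/2}\log^{O(1)}N$ at most. Hence $\mathbb E\operatorname{tr}E^q$ converges to the $q$-th moment of $\mu_{\rm sc}$.

By permutation invariance, $\mathbb Ef(E)$ acts on $\mathbf 1^\perp$ as a scalar, and this scalar tends to $\int f\,d\mu_{\rm sc}$. The map $E\mapsto f(E)$ is Lipschitz in Frobenius norm. By (T2), each entry of $V^Tf(E)V$ is within $\prec N^{-1/2}$ of its mean. This proves (3). ∎

### 5.4 Proof of Corollary 3

Write $Q=VV^T$ and work in $\mathbf 1^\perp$. We use the argument of Benaych-Georges and Nadakuditi (2011). For $z>\|E\|$ and $\vartheta>0$, the number of eigenvalues of $\vartheta Q+E$ above $z$ equals the number of eigenvalues of $\vartheta V^T(z-E)^{-1}V$ above $1$. By Theorem 2, the top $L-1$ eigenvalues tend to $\vartheta+1/\vartheta$ if $\vartheta>1$, and are at most $2+o(1)$ otherwise.

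Let $\psi(\vartheta)$ be the average of the top $L-1$ eigenvalues of $H-(\tau+\tau')\Pi+(\vartheta-\theta)Q$. This function is convex, and $\mathrm{ov}$ is a subgradient at $\theta$. For $0<\vartheta<\theta$,
$$\mathrm{ov}\ge\frac{\psi(\theta)-\psi(\vartheta)}{\theta-\vartheta}\ge1-\frac1{\theta\vartheta}-\frac{2\delta}{\theta-\vartheta}-o(1).$$
If $\delta>0$, take $1/\vartheta=1/\theta+\sqrt{2\delta/\theta}$. If $\delta=0$, use difference quotients on both sides of $\theta$. ∎

## 6. Proof of Results for the Randomized Case

Let $\Lambda=\operatorname{diag}(\lambda_s)$, $\tilde\Lambda=I_L\otimes\Lambda$ and $U=[U_1,\dots,U_L]$. Let $V$ have columns $e_{\ell_i}\otimes\Lambda^{1/2}g_i/\sqrt m$, so that $A=V^TU^TUV$. The notation $\tilde O$ hides powers of $\log N$. *Overwhelming* probability means $1-O(N^{-C})$ for every $C$.

In Sections 6.1 and 6.2 we have $\lambda_1=O(1)$ and $p_2=O(m/\sqrt N)$. Since $p_1^2\le dp_2\le mp_2$, it follows that $p_1/m=O(N^{-1/4})$. Also $m\ge N^{1/2+c_0}$. With overwhelming probability, all cluster sizes are $m+\tilde O(\sqrt m)$ and
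$$\|U\|=O(1),\qquad\|U^TU-I\|_{\max}=\tilde O(n^{-1/2}),\qquad\|VV^T-\tilde\Lambda\|=\tilde O(N^{-1/8}).\tag{6.1}$$
The last bound is from Koltchinskii and Lounici (2017). They show that the sample covariance of $m$ draws from $N(0,\Lambda)$ has error at most $C\|\Lambda\|(\sqrt\eta+\eta)$ with probability $1-e^{-u}$, where $\eta=(\operatorname{Tr}\Lambda/\|\Lambda\|+u)/m$ and $u\ge1$.

### 6.1 Proof of Theorem 6

Here $p_2\asymp m/\sqrt N$. Rescale so that $Y=UV$. We use hypercontractivity: a polynomial of bounded degree in Gaussians is $\prec$ its $L^1$ norm. We also use the following bound for independent $\zeta_j\in\mathbb R^p$ (Tropp, 2016):
$$\mathbb E\Big\|\sum_j\zeta_j\zeta_j^T\Big\|\le2\Big\|\sum_j\mathbb E\zeta_j\zeta_j^T\Big\|+C\log(2p)\,\mathbb E\max_j\|\zeta_j\|^2.\tag{6.2}$$

Condition on labels with the cluster sizes above. Then $\mathbb EA_{ii}=p_1/m$ and
$$\operatorname{Var}A_{ii}=O\Big(\frac{p_2}{m^2}+\frac{p_1^2}{nm^2}\Big)=O(N^{-1}),\qquad\mathbb E(A^2)_{ii}=O\Big(\frac{p_1^2}{m^2}+\frac{p_2}m+\frac{Np_1^2}{nm^2}\Big)=O(N^{-1/2}).$$
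So (4.1) holds with overwhelming probability. We claim that for fixed $a,b$, in operator norm and in probability,
$$\Pi(A^a\circ A^b)\Pi=\frac{p_{a+b}}mQ+1_{\{a=b=1\}}\frac{p_1^2}{m^2}\Pi+o(N^{-1/2}).\tag{6.3}$$

**Reduction to a kernel matrix.** Put $\Gamma_\ell=U_\ell\Lambda U_\ell^T$, $\Gamma=\sum_\ell\Gamma_\ell$ and $\mathcal B=\Gamma^{a-1}\otimes\Gamma^{b-1}$. Let $\Psi$ have columns $y_i\otimes y_i$. Then
$$A^a\circ A^b=\Psi^T[(YY^T)^{a-1}\otimes(YY^T)^{b-1}]\Psi,\qquad\|\Psi\|^2=\|A\circ A\|\le\max_i(A^2)_{ii}.$$
By (6.1), $A^a\circ A^b=\Psi^T\mathcal B\Psi+\tilde O(N^{-5/8})$.

**Fluctuations.** Condition also on a $U$ satisfying (6.1). Write $\Psi=\bar\Psi+\Xi$, where $\bar\Psi$ has columns $\operatorname{vec}(\Gamma_{\ell_i})/m$. The columns $\xi_i$ of $\Xi$ are independent and centered, with $\operatorname{Cov}\xi_i\preceq2\Gamma_{\ell_i}\otimes\Gamma_{\ell_i}/m^2$. Therefore
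$$\|\operatorname{Cov}\xi_i\|=O(m^{-2}),\qquad\Big\|\sum_i\operatorname{Cov}\xi_i\Big\|=O(m^{-1}),\qquad\mathbb E\|\xi_i\|^2=O(N^{-1/2}).$$
By (6.2), $\mathbb E\|\Xi\|^2=\tilde O(N^{-1/2})$. Row sums give $\|\bar\Psi\|^2=\tilde O((p_2+Lp_1^2/n)/m)=\tilde O(N^{-1/2})$, and $\bar\Psi$ has rank at most $L\le m$. Applying (6.2) to the vectors $\bar\Psi^T\mathcal B\xi_j$ gives
$$\mathbb E\|\bar\Psi^T\mathcal B\Xi\|^2=\tilde O(N^{-1/2}/m)=o(1/N).$$

The off-diagonal part of $\Xi^T\mathcal B\Xi$ is four times the average of its $T\times T^c$ blocks over $T\subseteq[N]$. Condition on $\Xi_T$ and apply (6.2) to $\Xi_T^T\mathcal B\xi_j$ for $j\notin T$. The covariance term is $O(\|\Xi_T\|^2/m)$. Each squared length has unconditional mean $O(N^{-1/2}/m)$. By hypercontractivity, each block has expected squared norm $o(1/N)$.

Each column of $\bar\Psi$ has length $O(\sqrt{p_2}/m)=o(N^{-1/2})$. Hence $\xi_i^T\mathcal B\xi_i=(A^a)_{ii}(A^b)_{ii}+o(N^{-1/2})$ uniformly in $i$. This produces the second term of (6.3).

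**The mean.** For $x\perp\mathbf 1$, put $h_\ell=\sum_{\ell_i=\ell}x_i$ and $\Gamma_h^{(k)}=U(D_h\otimes\Lambda^k)U^T$. Then
$$\textstyle\sum_\ell h_\ell=0,\qquad\|h\|^2=(1+o(1))\,m\|Qx\|^2,\qquad\bar\Psi x=\operatorname{vec}(\Gamma_h^{(1)})/m.$$
For $k\ge1$, (6.1) gives $\|\Gamma_h^{(k)}\|_F^2=O(p_2)\|h\|^2$ and
$$\|\Gamma\Gamma_h^{(k)}-\Gamma_h^{(k+1)}\|_F^2=\|U\tilde\Lambda(U^TU-I)(D_h\otimes\Lambda^k)U^T\|_F^2=\tilde O(Lp_2^2/n)\|h\|^2=o(p_2)\|h\|^2.$$
Thus $m^2x^T\bar\Psi^T\mathcal B\bar\Psi x=h^TRh+o(p_2)\|h\|^2$, where $R_{\ell\ell'}=\operatorname{Tr}[U_\ell\Lambda^aU_\ell^TU_{\ell'}\Lambda^bU_{\ell'}^T]$. Over the randomness of $U$,
$$\mathbb ER_{\ell\ell'}=(1+1/n)p_{a+b}\delta_{\ell\ell'}+p_ap_b/n.$$
By (T2), $\|R-\mathbb ER\|\prec L\sqrt{p_2/n}=O(p_2^{-1/2})$. The constant term vanishes on $h$, which proves (6.3).

It follows that $S=\theta_KQ+\tau'\Pi+o(1)$. Corollary 3, applied conditionally on $Y$ and the labels, gives the overlap.

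Finally, let $N_{\min}$ be the smallest cluster size. Since $\hat Q\mathbf 1=0$,
$$\sum_{i\ne j}\hat Q_{ij}\big(1\{\ell_i=\ell_j\}-1/L\big)\ge(L-1)(N_{\min}\,\mathrm{ov}-1),\qquad\sum_{i\ne j}\hat Q_{ij}^2\le L-1.$$
Exchangeability and $\operatorname{Var}\iota=(L-1)/L^2$ give the claim about correlation. ∎

### 6.2 Proof of Theorem 5(a)

Add noise so that $\sigma^2=\sigma_*^2/(1+\epsilon)$. Stars denote values at $\sigma_*$. Then $\lambda_s=(1+\epsilon)\lambda_s^*\le2$ and $p_2\le4\sqrt{2N}/L$.

Suppose first that $\lambda_1^*\le1-\epsilon/4$. Then $p_k^*\le(1-\epsilon/4)^{k-2}p_2^*$, so some $K=K(\epsilon)$ has $\theta_K^*\ge1/(1+\epsilon)$. Hence $1+\epsilon\le\theta_K\le4^K$, and Theorem 6 applies along subsequences.

Otherwise $\lambda_1\ge1+\epsilon/2$, and we filter by a spectral projection instead. The estimates below hold with overwhelming probability.

**The estimator.** Let $\delta=\log^{-2}N$. The count $\#\{s:\lambda_s\ge u\}$ lies in $[1,N]$ for $u\in[1+\epsilon/4,1+\epsilon/2]$. By the pigeonhole principle, some $\mu$ in this interval has
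$$d_-:=\#\{\lambda_s\ge\mu-2\delta\}\le(1+o(1))\,d_+,\qquad d_+:=\#\{\lambda_s\ge\mu+2\delta\}\ge1.$$
Put $r=Ld_+=O(\sqrt N)$. Rescale the noise to unit variance and hold out points $1,\dots,4$. Keep the names $X,V,N$ for the remaining data; this changes each $\lambda_s$ by $O(1/N)$. Let $\hat U,\hat D,\hat V$ be the top $r$ singular vectors and values of $X$, and put $\hat x_i=\hat U^Tx_i$. Output
$$f=\langle\hat x_1\hat x_1^T-\hat x_3\hat x_3^T,\ \hat x_2\hat x_2^T-\hat x_4\hat x_4^T\rangle.$$
Given $X$ and $U$, a projected held-out point with label $\ell$ is $N(0,\Sigma_\ell)$, where
$$\Sigma_\ell=I+L\,B\Pi_\ell B^T,\qquad B=(n/N)^{1/4}\hat U^TU\tilde\Lambda^{1/2},$$
and $\Pi_\ell$ projects onto block $\ell$ of $\mathbb R^{Ld}$. Let $B_1$ consist of the $Ld_-$ columns of $B$ with $\lambda_s\ge\mu-2\delta$, and let $B_2$ consist of the others.

**Lemma 12.** All $r$ singular values of $B_1$ are of order $1$, and $\|B_2\|=\tilde O(N^{-1/8})$.

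*Proof.* Put $A_0=V^TV$, $\Omega=I+\phi A_0$ and $\bar A=A_0\Omega^{-1}$. Given $V$, the rows of $X$ are independent $N(0,\Omega)$. So $X=Z_0\Omega^{1/2}$ with $Z_0$ standard Gaussian and independent of $V$.

Let $G(z)=\phi z(z-Z_0^TZ_0)^{-1}$, and let $\rho(z)=\operatorname{tr}G(z)$, which decreases for $z>\|Z_0\|^2$. We have $\|Z_0\|\le\sqrt n+(1+o(1))\sqrt N$. For fixed $u>1$, the Marchenko–Pastur law gives
$$\rho\big(n(1+\phi u)(1+\phi/u)\big)=\phi+1/u+o(1).$$
For all $\phi=O(1)$, this law also follows from Lemma 8 with $Y=0$. Hence $\rho(z_0)=\phi+1/\mu$ at some $z_0$ with $z_0-\|Z_0\|^2\asymp\sqrt{nN}$.

Set $\mathcal E(z)=\bar A^{1/2}(G(z)-\rho(z))\bar A^{1/2}$. Uniformly on $[z_0,z_0+C\sqrt{nN}]$,
$$\|\mathcal E(z)\|+\sqrt{nN}\,\|\mathcal E'(z)\|=\tilde O(N^{-1/8}).\tag{6.4}$$
To see this, condition on the singular values of $Z_0$. Then $G$ is bounded and orthogonally invariant. By concentration on the sphere and a net, $G-\rho$ has norm $\tilde O(\sqrt{k/N})$ when compressed to a fixed $k$-dimensional subspace. Now write $\bar A^{1/2}=\int_0^C1\{\bar A^{1/2}\ge u\}\,du$. These projectors are nested and have rank at most $\min(N,\operatorname{Tr}\bar A/u^2)$, with $\operatorname{Tr}\bar A=\tilde O(N^{3/4})$. Integrating gives the bound for $\mathcal E$. The same argument applies to $\sqrt{nN}G'$, and a grid in $z$ gives uniformity.

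We have
$$z-X^TX=\Omega^{1/2}(z-Z_0^TZ_0-\phi z\bar A)\Omega^{1/2}.\tag{6.5}$$
So the number of eigenvalues of $X^TX$ above $z_0$ equals the number of eigenvalues of $\rho(z_0)\bar A+\mathcal E(z_0)$ above $1$. An eigenvalue $a$ of $A_0$ gives the eigenvalue $(\phi+1/\mu)/(\phi+1/a)$ of $\rho(z_0)\bar A$. By (6.1) and (6.4), the top $r$ eigenvalues $z_j$ of $X^TX$ exceed $z_0$. They are at most $\|Z_0\|^2\|\Omega\|\le z_0+C\sqrt{nN}$.

A unit vector $h$ in the range of $\hat V$ satisfies $z_0\le\|Z_0\|^2(1+\phi h^TA_0h)$. Thus all singular values of $A_0^{1/2}\hat V$ are of order $1$.

By (6.5), column $\xi_j$ of $A_0^{1/2}\hat V$ solves $\xi_j=(\rho(z_j)\bar A+\mathcal E(z_j))\xi_j$. Let $\mathcal P=1\{A_0\le\mu-\delta\}$. Then
$$\mathcal P\xi_j=\mathcal R(z_j)\xi_j,\qquad\mathcal R(z)=(I-\rho(z)\bar A\mathcal P)^{-1}\mathcal P\mathcal E(z).$$
The inverse has norm $O(1/\delta)$, so $\mathcal R$ also satisfies (6.4). Writing $\mathcal R(z_j)=\mathcal R(z_0)+\int_{z\ge z_0}\mathcal R'(z)1\{z\le z_j\}\,dz$ gives $\|\mathcal PA_0^{1/2}\hat V\|=\tilde O(N^{-1/8})$.

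Gaussian regression gives $U=(nN)^{1/4}n^{-1}X\Omega^{-1}V^T+U^\perp$. Given $V$, the residual $U^\perp$ is independent of $X$ and has independent rows with covariance at most $I/n$. It contributes $\tilde O((nN)^{-1/4}\sqrt{Lp_1+r})$ to $B$. Therefore
$$B^T=\tilde\Lambda^{1/2}\,V\Omega^{-1}(I-\mathcal P)\hat V\,\hat D/\sqrt n+\tilde O(N^{-1/8}).$$
Both $\hat D/\sqrt n$ and $V\Omega^{-1}(I-\mathcal P)\hat V$ have singular values of order $1$. The range of the latter lies in the eigenspace of $VV^T$ above $\mu-\delta$. By (6.1) and the Davis–Kahan theorem, unit vectors in that eigenspace have length $\tilde O(N^{-1/8})$ on the coordinates with $\lambda_s<\mu-2\delta$. ∎

Given $X$ and $U$, the statistic $f$ has mean zero, and with $\bar\Sigma=L^{-1}\sum\Sigma_\ell$,
$$\mathbb E[f\iota\mid X,U]=\frac1{L^2}\sum_\ell\|\Sigma_\ell-\bar\Sigma\|_F^2=\sum_\ell\|\Pi_\ell B^TB\Pi_\ell\|_F^2-\frac1L\|B^TB\|_F^2.\tag{6.6}$$
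Replace $B_2$ by zero. Complete $B_1$ to a square matrix by adding $o(r)$ orthonormal rows orthogonal to its rows. This changes $B^TB$ by $o(\sqrt r)$ in Frobenius norm, and the right side of (6.6) by $o(r)$. The square matrix is well conditioned, so its value in (6.6) is at least a constant times $Ld_-(1-1/L)$. Hence (6.6) is at least $cr$.

Lemma 12 and (3.1) give $\|\Sigma_\ell\|_F^2=O(L^2d_-)+\tilde O(L^2rN^{-1/2})=O(Lr)$ and $\|\bar\Sigma\|_F^2=O(r)$. So, conditionally,
$$\mathbb Ef^2\le16\,\mathbb E\langle\hat x_1,\hat x_2\rangle^4\le144\,\mathbb E\langle\Sigma_{\ell_1},\Sigma_{\ell_2}\rangle^2\le144\max_\ell\|\Sigma_\ell\|_F^2\|\bar\Sigma\|_F^2=O(Lr^2).$$
The exceptional event is negligible, since $\mathbb Ef^4\le N^{O(1)}$. As $\operatorname{Var}\iota\le1/L$, the correlation is bounded below. ∎

### 6.3 Proof of Theorem 5(b)

Rescale the noise to unit variance and put $N_0=N/L^2$. Then
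$$Y_{ai}=(nN_0)^{-1/4}\sum_s\sqrt{\lambda_s}\,u_{\ell_i,a,s}\,g_{i,s},$$
where the $u$'s and $g$'s are independent standard Gaussians. Theorem 2.2 of Schramm and Wein (2022), applied to $\mathbb E[\iota\mid Y]-1/L$, states that
$$\frac{\operatorname{Cov}(f,\iota)^2}{\operatorname{Var}f}\le\sum_{e=1}^D\frac1{e!}\sum_{(a_1,i_1),\dots,(a_e,i_e)}\kappa(\iota,Y_{a_1i_1},\dots,Y_{a_ei_e})^2,\tag{6.7}$$
where $\kappa$ is the joint cumulant.

View the pairs $(a_h,i_h)$ as the edges of a bipartite multigraph $\alpha$ on coordinates and samples. A *pairing* matches up the edges at every vertex. It splits $\alpha$ into $b$ closed trails, of lengths $2k_1,\dots,2k_b$, with $k=\sum k_j=e/2$. Let $\iota_j$ indicate that all samples on trail $j$ have the same label.

Given the labels, Wick's formula expresses moments as sums over pairings. Conditional cumulants are therefore sums over pairings with one trail. The law of total cumulance (Brillinger, 1969) gives
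$$\kappa(\iota,Y_{a_1i_1},\dots,Y_{a_ei_e})=(nN_0)^{-k/2}\sum_{\rm pairings}\kappa(\iota,\iota_1,\dots,\iota_b)\prod_{j=1}^bp_{k_j}.\tag{6.8}$$

For a given pairing, form an incidence multigraph $F$. It has one *bead* for each trail $j$, with one link for each of the $k_j$ visits of that trail to a sample. An extra bead $0$ is linked to samples $1$ and $2$. Let $v$ be the number of samples in $F$, and put $g=k-b-v+1$. If $F$ is connected, its cycle rank is $g+1$.

**Lemma 13 (Label cumulants).** Suppose that $\kappa(\iota,\iota_1,\dots,\iota_b)\ne0$. Then $F$ is connected, even after bead $0$ is removed. Every bead has at least two links to samples of degree at least two. Moreover,
$$|\kappa(\iota,\iota_1,\dots,\iota_b)|\le(3D)^{6g}L^{1-v}.$$

*Proof.* Identify labels with $\mathbb Z_L$. The indicator that $\ell_{i_1}=\dots=\ell_{i_q}$ equals $L^{1-q}\sum\exp(2\pi\mathrm i\sum_h\varphi_h\ell_{i_h}/L)$, summed over $\varphi\in\mathbb Z_L^q$ with $\sum\varphi_h=0$. Expand all $b+1$ indicators in this way. The cumulant becomes $L^{b-k-1}$ times a sum of cumulants $\kappa(\chi_0,\dots,\chi_b)$ of characters. Each character is invariant under a common shift of all labels.

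In a nonzero term, no $\chi_j$ is constant and $\prod\chi_j=1$. Let $F'\subseteq F$ join bead $j$ to sample $i$ when $\chi_j$ depends on $\ell_i$. This graph is connected, since cumulants of independent groups vanish. Its beads have degree at least two by shift invariance, and its samples do because $\prod\chi_j=1$.

If removing bead $0$ disconnected $F$, the characters on the side of sample $1$ would multiply to a nontrivial character of $\ell_1$ alone. This contradicts shift invariance, and the structural claims follow.

The terms with $\prod\chi_j=1$ correspond to $\mathbb Z_L$-flows on $F$, so there are $L^{g+1}$ of them. In $F'$ we have $\sum(\deg-2)\le2g$. Deleting its samples of degree at least three leaves $q\le\max(1,6g)$ components. In the moment formula for $\kappa(\chi_0,\dots,\chi_b)$, a partition contributes only if every block has product $1$. Such a partition keeps each of the $q$ components inside one block. Hence $|\kappa(\chi_0,\dots,\chi_b)|\le q^q\le(3D)^{6g}$. Finally, $L^{b-k-1}L^{g+1}=L^{1-v}$. ∎

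Thus only connected $\alpha$ containing samples $1$ and $2$ contribute. If $\alpha$ uses $v'$ coordinates, define the *defect* of a pairing as
$$\mathrm{def}=e-(v+v')+1-b=g+(k-v').$$

**Lemma 14 (Pairings).** If $\alpha$ is connected with even degrees and $e\le D$ edges, then $\sum_{\rm pairings}D^{-2\,\mathrm{def}}\le3$.

*Proof.* Reveal the pairing in steps. By a fixed rule, choose a vertex of degree at least four and an edge at it. Reveal the partner of that edge, and move both edges to a new vertex. After $e-v-v'$ steps the graph consists of $b$ cycles. Each step adds at most one component, so exactly $\mathrm{def}$ steps add none.

At each step, at most one choice of partner adds a component. Indeed, group the edges at the vertex by the component they enter once the vertex is deleted. Each group is an edge cut of an even graph, so it has even size. A component is added only if the chosen pair is a whole group. The sum is therefore at most $(1+eD^{-2})^e\le3$. ∎

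**Summing over pairings and coordinates.** Apply Cauchy–Schwarz to (6.8) with the weights of Lemma 14, and insert the result in (6.7).

An index sequence with a pairing is the same as two perfect matchings of $[2k]$, with a coordinate assigned to each pair of the first and a sample to each pair of the second. Two matchings form a single cycle on $2k_j$ labelled points in $(2k_j)!/(2k_j)$ ways. The coordinates contribute
$$\sum_{[n]^k}D^{2(k-v')}\le(n+kD^2)^k\le3n^k.$$
By the exponential formula and Lemma 13, (6.7) is at most
$$9\sum_{b\ge1}\frac1{b!}\sum_{k_1+\dots+k_b\le D/2}N_0^{-k}\prod_{j}\frac{p_{k_j}^2}{2k_j}\sum_{\mathbf i}(3^{12}D^{14})^gL^{2-2v}.\tag{6.9}$$
Here $\mathbf i\in\prod_j[N]^{k_j}$ ranges over the assignments whose graph $F$ has the structure in Lemma 13.

**Summing over samples.** The samples other than $1$ and $2$ can be named in at most $N^{v-2}$ ways, and
$$N_0^{-k}L^{2-2v}N^{v-2}=N^{-1}N_0^{-b-g}.$$
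It remains to count the patterns of coincidences among links.

Delete the samples of degree one, and call the rest the *core*. Bead $j$ keeps $s_j\ge2$ links, which can be chosen in $\binom{k_j}{s_j}$ ways. The core is connected, has minimum degree at least two, and satisfies $\sum(\deg-2)=2g$. For given $b$ and $g$, there are at most $D^{2g}$ choices of $(s_j)$.

Explore the core from bead $0$. Repeatedly take the first unassigned link of a discovered bead, and list the other links of its sample. In total $b+g+1\le D$ links are listed. The pattern is determined by three pieces of data:

- the degrees of the successive samples, with at most $D^{2g}$ choices;
- the positions and identities of the $g+1$ listed links whose beads were already discovered, with at most $D^{2g+2}$ choices;
- the $b$ links that discover new beads, with at most $b!\prod s_j$ choices.

For each bead, the sum over its length is
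$$\frac1{N_0}\sum_{k\le D}\frac{p_k^2}{2k}\binom ks s=\frac1{2N_0}\sum_{k\le D}\binom{k-1}{s-1}p_k^2\le D^{s-2}\,\Theta.$$
Since $\sum(s_j-2)\le2g$, the quantity (6.9) is at most
$$\frac{9D^2}N\sum_{1\le b\le D/2}\Theta^b\sum_{g\ge0}\Big(\frac{3^{12}D^{22}}{N_0}\Big)^g\le\frac{9D^3}N.$$
Here we used $\Theta\le1$ and $2\cdot3^{12}\le2^{22}$. Dividing by $\operatorname{Var}\iota\ge1/(2L)$ completes the proof. ∎

## 7. Conclusion and Future Directions

For every singular value profile, equation (1.1) separates the noise levels at which subspace clustering is possible in polynomial time from those at which low-degree polynomials fail. The analysis of the new affinity matrix needs no distributional assumption on the clean data.

Several questions are not addressed here. Our achievability result does not cover $n\ll N$ or $L\gtrsim\sqrt N$, and our converse uses the Gaussian form of the model. The weights in (3.2) depend on the profile, and a data-driven choice would be useful. Finally, we have not optimized the accuracy below $\sigma_*$, and a nonlinear iteration started from $\hat Q$ may improve on Theorem 6.
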